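# Exact Order of the Normal Approximation to the Difference between the Log-Determinants of Two Wishart Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the difference between the log-determinants of two real $p\times p$ Wishart matrices with $n\ge p$ degrees of freedom, where the second arises from a Gaussian perturbation of the data of the first. The rank and size of the perturbation are arbitrary, and $p=n$ is allowed. We show that the centered difference is exactly a normal variance mixture, and we determine its Kolmogorov distance from the nearest normal law up to absolute constants. This gives necessary and sufficient conditions for convergence in probability and for asymptotic normality. When $n-p$ exceeds an absolute constant, we obtain a uniform Edgeworth expansion. The two-sided bound also extends to the case in which the second matrix has additional degrees of freedom.

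Key words: Berry–Esseen bound, Canonical correlation analysis, Generalized variance, Maximum principle, Normal variance mixture.

## 1. Introduction

Let $\boldsymbol W_1$ and $\boldsymbol W_2$ be dependent $p\times p$ Wishart matrices. Our subject is the distribution of
$$S=\log|\boldsymbol W_2|-\log|\boldsymbol W_1|,\tag{1}$$
which arises in likelihood ratio tests, information criteria and comparisons of generalized variances.

Take integers $n\ge p\ge1$ and $d\ge0$, and a constant $p\times r$ matrix $\boldsymbol\Gamma$. Let $\boldsymbol U$ and $\boldsymbol Z$ be independent matrices of independent standard normal variables, of sizes $(n+d)\times p$ and $(n+d)\times r$. With $\boldsymbol U_1$ denoting the first $n$ rows of $\boldsymbol U$, put
$$\boldsymbol W_1=\boldsymbol U_1'\boldsymbol U_1,\qquad \boldsymbol W_2=(\boldsymbol Z\boldsymbol\Gamma'+\boldsymbol U)'(\boldsymbol Z\boldsymbol\Gamma'+\boldsymbol U).\tag{2}$$
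This contains both structures of Yanagihara *et al.* (2014), whose $n-k$ is our $n$ (see also Yanagihara *et al.*, 2017):

Case 1. Complete inclusion: $\boldsymbol\Gamma=\boldsymbol O$ and $d\ge1$.

Case 2. Partial inclusion: $\boldsymbol\Gamma\ne\boldsymbol O$ and $d=0$.

Those authors fix $d$ and $r$, and let $n\to\infty$ with $p/n\to c\in[0,1)$. Their Theorem 1 gives the limiting distribution in case 1. For case 2, their Theorem 2 states that
$$S=\log|\boldsymbol I_p+\boldsymbol\Gamma\boldsymbol\Gamma'|+o_p(1).\tag{3}$$

Case 1 is the null distribution of Wilks' lambda, for which limit theorems, expansions and error bounds are available (Wakaki, 2006; Ulyanov *et al.*, 2006; Jiang & Yang, 2013). Taking $r=d$ gives its non-null distribution in canonical correlation analysis (CCA). Oda *et al.* (2017) treat this when only one of the two vectors is high-dimensional. Bodnar *et al.* (2019) treat proportionally growing dimensions, with $\boldsymbol\Gamma\boldsymbol\Gamma'$ bounded in norm and having a limiting spectral distribution. Both give limit theorems with $p/n$ bounded away from one. Results reaching $p=n$ are known for a single Wishart matrix (Cai *et al.*, 2015) and for a sample correlation matrix (Zhao, 2026a, 2026b). We know of no such result for case 2.

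Our main aim is to treat case 2 for all $n\ge p$ and all $\boldsymbol\Gamma$. We find exactly when (3) holds, exactly when $S$ is asymptotically normal, and the exact order of the approximation error. We then extend the last result to the whole of (2).

The proof starts from a hypergeometric formula for the joint moments of two determinants. It is due to Genest *et al.* (2024) when the joint Wishart matrix is nonsingular, and we rederive it in the range that we need. We combine it with the differential equations of Muirhead (1970), for which we prove a maximum principle. For $p=1$, the distribution in case 2 is classical (Finney, 1938), and the mixture property for two independent chi-square variables is in Barndorff-Nielsen *et al.* (1982).

Section 2 states the results, and Section 3 applies them to CCA. The proofs are collected in the Appendix.

## 2. Main Results

The constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute; we do not compute them. Let $\theta_1,\dots,\theta_p$ be the eigenvalues of $\boldsymbol\Gamma\boldsymbol\Gamma'(\boldsymbol I_p+\boldsymbol\Gamma\boldsymbol\Gamma')^{-1}$, and define
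$$\delta=\log|\boldsymbol I_p+\boldsymbol\Gamma\boldsymbol\Gamma'|,\qquad \tau_k=\sum_{j=1}^p\theta_j^k,\qquad \tau=\tau_1,\qquad m=n+d-p+1,$$
$$\ell=\log\Big(1+\frac\tau m\Big),\qquad b=\frac{\tau^2+m\tau_2}{m^2(m+\tau)^2}.$$
We split (1) as
$$S=\delta+L+T,\qquad L=\log\frac{|\boldsymbol U'\boldsymbol U|}{|\boldsymbol W_1|},\qquad T=\log\frac{|\boldsymbol W_2|}{|\boldsymbol U'\boldsymbol U|}-\delta.$$
Thus $T=0$ in case 1 and $L=0$ in case 2. Our first result is exact (the proof is in Appendix A).

**Theorem 1** *Under (2), $L$ and $T$ are independent, and*
$$T\overset d=2\sqrt V\,\xi,\tag{4}$$
*where $\xi\sim N(0,1)$ and $V\ge0$ are independent. The law of $V$ depends only on $m$ and the nonzero $\theta_j$.*

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The Kolmogorov distances from the moment-matched normal law and from the nearest normal law are
$$\mathcal K(S)=\sup_y\Big|P\Big(\frac{S-E[S]}{\sqrt{Var[S]}}\le y\Big)-\Phi(y)\Big|,\qquad \mathcal K_*(S)=\inf_{a\in\mathbb R,\,s>0}\sup_y|P(S\le a+sy)-\Phi(y)|.$$
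Put $\mu=m-2$ and $x=\mu+\tau$. For $m\ge3$, put
$$\nu=\frac{6\tau_2-4\tau_3}{3x^3}+\frac{(\tau-\tau_2)^2}{x^4}+\frac{\tau^2(x+2\mu)}{3\mu^2x^3}.\tag{5}$$
The following is our main theorem (the proof is in Appendix B).

**Theorem 2** *In case 2, for all $n\ge p$ and all $\boldsymbol\Gamma\ne\boldsymbol O$,*
$$\mathcal K_*(S)\asymp\mathcal K(S)\asymp\Delta,\qquad \Delta=\frac b{\ell^2}=\frac{\tau^2+m\tau_2}{m^2(m+\tau)^2\log^2(1+\tau/m)}.\tag{6}$$
*Moreover, there is an absolute constant $m_0$ such that, if $m\ge m_0$, then $\nu\asymp b$,*
$$Var[S]=4\log\frac x\mu-\frac{2(\tau^2+\mu\tau_2)}{\mu x^2}+O\Big(\frac{\sqrt b}m\Big),\tag{7}$$
*and, uniformly in $y$,*
$$P\Big(\frac{S-\delta}{\sqrt{Var[S]}}\le y\Big)=\Phi(y)-\frac{\nu}{8\ell^2}(y^3-3y)\phi(y)+O\Big(\frac\Delta{\sqrt m}\Big).\tag{8}$$

The rate has two regimes:
$$\Delta\asymp\frac{\tau_2}{m\tau^2}+\frac1{m^2}\quad(\tau\le m),\qquad \Delta\asymp\frac1{m^2\ell^2}\quad(\tau\ge m).$$
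For fixed $r$, the error is of order $1/(n-p+1)$, however small or large $\boldsymbol\Gamma$ is. For $\boldsymbol\Gamma=\boldsymbol I_p$, it is of order $n^{-2}$ when $p/n\to c\in(0,1)$, and of order $(\log n)^{-2}$ when $p=n$.

Since $\tau/(m+\tau)\le\ell\le\tau/m$ and $\tau_2\le\min(\tau,\tau^2)$, we always have
$$(m+\tau)^{-2}\le\Delta\le\min\{2/m,\ (m\ell)^{-2}\}.\tag{9}$$
This leads to the following corollary (the proof is in Appendix C).

**Corollary 1** *In case 2, consider any sequence of $(n,p,\boldsymbol\Gamma)$ with $n\ge p$.*

1. *We have $S=\delta+O_p(\sqrt\ell)$, and (3) holds if and only if $\tau/(n-p+1)\to0$.*
2. *Some affine normalization of $S$ converges in law to $N(0,1)$ if and only if $n-p+\tau\to\infty$. In that case,*
$$\frac{S-\delta}{2\sqrt{\log\{1+\tau/(n-p+1)\}}}\xrightarrow dN(0,1).$$

As $\tau\le\operatorname{rank}(\boldsymbol\Gamma)$, the first assertion contains Theorem 2 of Yanagihara *et al.* (2014).

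Next, we allow both structures at once. Put
$$m_1=n-p+1,\qquad \eta=\frac{pd}{(m_1+p)(m_1+d)},\qquad v=\ell-\log(1-\eta).$$

**Theorem 3** *Under (2), for all $n\ge p$ and all $(d,\boldsymbol\Gamma)\ne(0,\boldsymbol O)$,*
$$\mathcal K_*(S)\asymp\mathcal K(S)\asymp\Delta_d,\qquad \Delta_d=\frac{\eta}{m_1v^{3/2}}+\frac b{v^2}.\tag{10}$$

The proof is in Appendix B. In case 1 with $d$ fixed and $p/n\to c<1$, $\Delta_d$ is of order $p^{-1/2}$. This quantifies the division between bounded and divergent $p$ in Theorem 1 of Yanagihara *et al.* (2014).

## 3. Application

### 3.1. Generalized Variances of Paired Observations

Let $\boldsymbol x$ and $\boldsymbol y$ be jointly normal $p$-vectors with positive definite covariance matrices $\boldsymbol\Sigma_{xx}$ and $\boldsymbol\Sigma_{yy}$. Suppose that their canonical correlations $\rho_1,\dots,\rho_p$ are not all equal to one. Let $\boldsymbol S_{xx}$ and $\boldsymbol S_{yy}$ be the sample covariance matrices of $n+1>p$ independent pairs, and put
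$$T_{xy}=\log\frac{|\boldsymbol S_{yy}|}{|\boldsymbol S_{xx}|}-\log\frac{|\boldsymbol\Sigma_{yy}|}{|\boldsymbol\Sigma_{xx}|}.$$
Passing to canonical variates shows that $T_{xy}$ has the law of (A.1) below, with $N=n$ and $\theta_j=1-\rho_j^2$. Our proofs allow $\theta_j=1$, so we obtain the following.

**Corollary 2** *The distances $\mathcal K_*(T_{xy})$ and $\mathcal K(T_{xy})$ are both of exact order $\Delta$. The variable $T_{xy}$ is asymptotically normal if and only if $n-\sum_j\rho_j^2\to\infty$, and then*
$$\Big\{4\log\frac{n+1-\sum_j\rho_j^2}{n+1-p}\Big\}^{-1/2}T_{xy}\xrightarrow dN(0,1).$$

### 3.2. Redundancy Model in CCA

Now let $\boldsymbol x$ have dimension $q$, and take $n_0+1>p+q$ observations. For a subset $j$ of $\omega=\{1,\dots,q\}$ with $q_j$ elements, let $\boldsymbol S_{yy\cdot j}=\boldsymbol S_{yy}-\boldsymbol S_{jy}'\boldsymbol S_{jj}^{-1}\boldsymbol S_{jy}$, where the index $j$ selects coordinates of $\boldsymbol x$. Consider the information criterion
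$$\mathrm{IC}(j)=n_0\log(|\boldsymbol S_{yy\cdot j}|/|\boldsymbol S_{yy\cdot\omega}|)+\pi(j)$$
with a nonrandom penalty $\pi$.

By Lemma 1 of Yanagihara *et al.* (2014), a finite-sample identity, the logarithm has the law of $S$ with $n=n_0-q$ and $d=r=q-q_j$. The nonzero $\theta_i$ are the nonzero squared partial canonical correlations between $\boldsymbol y$ and the omitted variables. Hence, for $j\ne\omega$,
$$P\{\mathrm{IC}(j)\le\mathrm{IC}(\omega)\}=\Phi\Big(\frac{\{\pi(\omega)-\pi(j)\}/n_0-\delta-E[L]}{\sqrt{Var[S]}}\Big)+O(\Delta_d).$$
By Theorem 3, no normal approximation has an error of smaller order uniformly over penalties.

## References

Barndorff-Nielsen, O., Kent, J. & Sørensen, M. (1982). Normal variance-mean mixtures and z distributions. *Internat. Statist. Rev.*, **50**, 145–159.

Bodnar, T., Dette, H. & Parolya, N. (2019). Testing for independence of large dimensional vectors. *Ann. Statist.*, **47**, 2977–3008.

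Cai, T. T., Liang, T. & Zhou, H. H. (2015). Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. *J. Multivariate Anal.*, **137**, 161–172.

Finney, D. J. (1938). The distribution of the ratio of estimates of the two variances in a sample from a normal bi-variate population. *Biometrika*, **30**, 190–192.

Genest, C., Ouimet, F. & Richards, D. (2024). An explicit Wishart moment formula for the product of two disjoint principal minors. arXiv:2409.14512.

Jiang, T. & Yang, F. (2013). Central limit theorems for classical likelihood ratio tests for high-dimensional normal distributions. *Ann. Statist.*, **41**, 2029–2074.

Muirhead, R. J. (1970). Systems of partial differential equations for hypergeometric functions of matrix argument. *Ann. Math. Statist.*, **41**, 991–1001.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. John Wiley & Sons, New York.

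Oda, R., Yanagihara, H. & Fujikoshi, Y. (2017). Asymptotic non-null distributions of test statistics for redundancy in high-dimensional canonical correlation analysis. TR No. 16-10, *Statistical Research Group, Hiroshima University*.

Ulyanov, V. V., Wakaki, H. & Fujikoshi, Y. (2006). Berry–Esseen bound for high dimensional asymptotic approximation of Wilks' lambda distribution. *Statist. Probab. Lett.*, **76**, 1191–1200.

Wakaki, H. (2006). Edgeworth expansion of Wilks' lambda statistic. *J. Multivariate Anal.*, **97**, 1958–1964.

Yanagihara, H., Hashiyama, Y. & Fujikoshi, Y. (2014). High-dimensional asymptotic behaviors of differences between the log-determinants of two Wishart matrices. TR No. 14-10, *Statistical Research Group, Hiroshima University*.

Yanagihara, H., Oda, R., Hashiyama, Y. & Fujikoshi, Y. (2017). High-dimensional asymptotic behavior of the difference between the log-determinants of two Wishart matrices. *J. Multivariate Anal.*, **157**, 70–86.

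Zhao, H. (2026a). On the log determinant of sample correlation matrices under Gaussianity. arXiv:2608.00565.

Zhao, H. (2026b). Sharp Berry–Esseen bounds for the log determinant of a Gaussian sample correlation matrix. arXiv:2608.12242.

## Appendix

### A. Proof of Theorem 1

**Reduction.** Multiply $\boldsymbol U$ and $\boldsymbol Z$ on the left by the same independent Haar orthogonal matrix. This preserves their joint law and the value of $T$. Given the original matrices, it makes the column space of $\boldsymbol U$ uniformly distributed. Since $L$ depends only on that space, $L$ and $T$ are independent.

Put $N=n+d$, so that $m=N-p+1$. Let $\boldsymbol X$ and $\tilde{\boldsymbol X}$ be independent $N\times p$ standard normal matrices. For $\theta\in[0,1]^p$ and $\boldsymbol\Theta=\operatorname{diag}(\theta)$, define
$$\boldsymbol Y=\boldsymbol X(\boldsymbol I_p-\boldsymbol\Theta)^{1/2}+\tilde{\boldsymbol X}\boldsymbol\Theta^{1/2},\qquad T(\theta)=\log|\boldsymbol Y'\boldsymbol Y|-\log|\boldsymbol X'\boldsymbol X|.\tag{A.1}$$
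Diagonalizing $\boldsymbol\Gamma\boldsymbol\Gamma'$ and rescaling columns gives $T\overset d=T(\theta)$. From now on, $\theta$ ranges over the closed cube. The law of $T(\theta)$ is symmetric about zero, because $(\boldsymbol X,\boldsymbol Y)$ is exchangeable.

If $\theta_j=0$, then $\boldsymbol X$ and $\boldsymbol Y$ share their $j$th column. Projecting the other columns on its orthogonal complement shows that we may delete $\theta_j$ and replace $(N,p)$ by $(N-1,p-1)$. This leaves $m$ unchanged. The same reduction is used by Yanagihara *et al.* (2014).

**A maximum principle.** Let $\mathcal C$ be the class of continuous, permutation-invariant functions on $[0,1]^p$ that are smooth on each face $(0,1]^k\times\{0\}^{p-k}$. At a point $\theta\ne0$, arrange the coordinates in decreasing order, write $s=\theta_1(1-\theta_1)$, and set
$$\mathcal Ah=2s\,\partial_1^2h-(\mu+2\theta_1)\partial_1h+\sum_{j\ge2,\ \theta_j>0}\theta_j\frac{(1-\theta_1)\partial_1h-(1-\theta_j)\partial_jh}{\theta_1-\theta_j}.\tag{A.2}$$
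When $\theta_j=\theta_1$, the quotient means its limit $(1-\theta_1)(\partial_1-\partial_j)^2h/2-\partial_1h$. We have $\mathcal A\tau=-x-\theta_1$. For a smooth function $\Psi$ with partial derivatives $\Psi_i$ and $\Psi_{il}$,
$$\mathcal A\Psi(h_1,\dots,h_k)=\sum_i\Psi_i\,\mathcal Ah_i+2s\sum_{i,l}\Psi_{il}\,\partial_1h_i\,\partial_1h_l.\tag{A.3}$$
For functions of an additional real variable $a$, put $\mathcal B=\mathcal A-\partial_a$. It also satisfies (A.3).

**Lemma A.1** *If $h\in\mathcal C$ has a local minimum, relative to the cube, at $\theta\ne0$, then $\mathcal Ah(\theta)\ge0$. Consequently:*

1. *Let $h\in\mathcal C$ and $h(0)\ge0$. If $\mathcal Ah<0$ for all $\theta\ne0$, or if $(u-\mathcal A)h\ge0$ for all $\theta\ne0$ and some constant $u>0$, then $h\ge0$.*
2. *Let $t\ge0$, and let $h(\theta,a)$ be a polynomial in $a$ whose coefficients are of class $\mathcal C$ on $\{\tau\ge t\}$. Suppose that $h\to\infty$ as $|a|\to\infty$, uniformly in $\theta$. If $h\ge0$ for $\tau=t$ and $\mathcal Bh<0$ for $\tau>t$, then $h\ge0$ for $\tau\ge t$.*

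*Proof.* At a local minimum, $(1-\theta_j)\partial_jh=0$ whenever $\theta_j>0$. So only indices with $\theta_j=\theta_1$ contribute to the sum in (A.2). If $\theta_1<1$, then $\partial_1h=0$, and the remaining terms are nonnegative multiples of second directional derivatives, which are nonnegative. If $\theta_1=1$, then $\partial_1h\le0$ and
$$\mathcal Ah=-(m+\#\{j\ge2:\theta_j=1\})\,\partial_1h\ge0.$$
Both consequences follow by considering a negative global minimum. In part 2, $\partial_ah=0$ there. ∎

**The differential equation.** For $u\ge0$, define
$$\psi(\theta,u)=E\big[\cos\{T(\theta)\sqrt{u/2}\}\big],\qquad\psi_k=(-\partial_u)^k\psi.$$
The $k$th derivative of the integrand is at most $C_kT(\theta)^{2k}$ in absolute value. Each log-determinant in (A.1) has a law free of $\theta$, with all moments finite. Uniform integrability therefore makes $\psi_k$ continuous on the cube. We claim that
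$$\psi_k(\cdot,u)\in\mathcal C,\qquad \mathcal A\psi=u\psi.\tag{A.4}$$
By the reduction above, it suffices to work on $(0,1]^p$.

Put $c(a)=2^{pa}\Gamma_p(N/2+a)/\Gamma_p(N/2)$. We use three formulas for hypergeometric functions of a matrix argument (Muirhead, 1982, th. 10.3.7, th. 7.2.7 applied termwise, and th. 7.4.3). For $N\ge p$, $a\ge0$ and symmetric $\boldsymbol M$,
$$E[|\boldsymbol W|^a]=|\boldsymbol\Sigma|^ac(a)\,{}_1F_1(-a;N/2;-\boldsymbol\Omega/2)\qquad(\boldsymbol W\sim W_p(N,\boldsymbol\Sigma,\boldsymbol\Omega)),$$
$$E[|\boldsymbol W|^a\,{}_1F_1(\alpha;N/2;\boldsymbol{MW}/2)]=c(a)\,{}_2F_1(N/2+a,\alpha;N/2;\boldsymbol M)\qquad(\boldsymbol W\sim W_p(N,\boldsymbol I_p),\ \|\boldsymbol M\|<1),$$
$${}_2F_1(N/2+a,\alpha;N/2;\boldsymbol M)=|\boldsymbol I_p-\boldsymbol M|^{-\alpha}\,{}_2F_1(-a,\alpha;N/2;-\boldsymbol M(\boldsymbol I_p-\boldsymbol M)^{-1}).$$

Suppose first that $\theta\in(1/2,1)^p$. Given $\boldsymbol X$, the matrix $\boldsymbol Y'\boldsymbol Y$ is noncentral Wishart with covariance $\boldsymbol\Theta$. Its noncentrality matrix has the eigenvalues of $(\boldsymbol\Theta^{-1}-\boldsymbol I_p)\boldsymbol X'\boldsymbol X$. The three formulas, with $\boldsymbol M=\boldsymbol I_p-\boldsymbol\Theta^{-1}$, give
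$$E[|\boldsymbol X'\boldsymbol X|^{a_1}|\boldsymbol Y'\boldsymbol Y|^{a_2}]=c(a_1)c(a_2)\,{}_2F_1(-a_1,-a_2;N/2;\boldsymbol I_p-\boldsymbol\Theta).$$
The series is jointly analytic in $(a_1,a_2)\in\mathbb C^2$ and $\max_j|1-\theta_j|<1$. By analytic continuation, the identity holds for $\operatorname{Re}a_i>-1/2$. Hence
$$\psi(\theta,2t^2)=c(it)c(-it)\,{}_2F_1(it,-it;N/2;\boldsymbol I_p-\boldsymbol\Theta).\tag{A.5}$$
The left side is the mean of a bounded function in a normal exponential family, so it is real analytic on $(0,1)^p$. Thus (A.5) holds there, and on $(0,1]^p$ by continuity. The right side is even and analytic in $t$, which proves the smoothness in (A.4).

By Muirhead (1970), $F={}_2F_1(\alpha,\alpha';N/2;\operatorname{diag}(y))$ satisfies the following equation, in which subscripts denote derivatives in $y$:
$$y_1(1-y_1)F_{11}+\Big\{\frac m2-\Big(\alpha+\alpha'+1-\frac{p-1}2\Big)y_1\Big\}F_1+\frac12\sum_{j\ge2}\frac{y_1(1-y_1)F_1-y_j(1-y_j)F_j}{y_1-y_j}=\alpha\alpha'F.$$
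Substitute $y_j=1-\theta_j$ and $\alpha=-\alpha'=it$. The $j$th quotient becomes $(1-\theta_1)\partial_1F$ plus the $j$th summand of (A.2). Multiplying by two gives $\mathcal AF=2t^2F$, which proves (A.4).

**Complete monotonicity.** Differentiating (A.4) in $u$ gives
$$(u-\mathcal A)\psi_0=0,\qquad(u-\mathcal A)\psi_k=k\psi_{k-1}\quad(k\ge1).\tag{A.6}$$
At $\theta=0$ we have $\psi_0=1$ and $\psi_k=0$ for $k\ge1$. Lemma A.1 and induction give $\psi_k\ge0$ for every $k$ and every $u>0$. By Bernstein's theorem, $\psi(\theta,u)=E[e^{-uV}]$ for some $V\ge0$. This is (4). ∎

For later use, put $M_k(\theta)=E[V^k]=\psi_k(\theta,0)\in\mathcal C$. Then (A.6) gives
$$\mathcal AM_k=-kM_{k-1},\qquad\mathcal B\,E[(V-a)^k]=0.\tag{A.7}$$

### B. Proofs of Theorems 2 and 3

We need two lemmas about $V$, for $\theta\ne0$ (the proofs are in Appendices D and E).

**Lemma A.2** *For every $k$, $E[V^k]\le C_k(1+\tau^{1/4})$, where $C_k$ depends only on $k$. The family of all laws of $V/\tau$ is tight. Along a sequence on which $m$ and $\tau$ are bounded, $V/\tau$ cannot converge in law to a constant.*

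**Lemma A.3** *There are absolute constants $m_0$ and $t_0$ such that, if $m\ge m_0$ or $\tau\ge t_0$, then*
$$|E[V]-\ell|\lesssim\frac{\tau}{m(m+\tau)},\quad E[V]\asymp\ell,\quad Var[V]\asymp b,\quad E[(V-E[V])^4]\lesssim b^2.\tag{B.1}$$
*If $m\ge m_0$, then also*
$$E[V]=\log\frac x\mu-\frac{\tau^2+\mu\tau_2}{2\mu x^2}+O\Big(\frac{\sqrt b}m\Big),\qquad Var[V]=\nu+O\Big(\frac bm\Big),\qquad\nu\asymp b.\tag{B.2}$$

Call the parameters *exceptional* if $m<m_0$ and $0<\tau<t_0$. For such parameters, $\ell\asymp\tau$, $\Delta\asymp1$, and each moment of $V$ is bounded. Otherwise (B.1) holds, trivially so if $\tau=0$. In particular, the family of all laws of $V/\ell$ with $\tau>0$ is tight.

**Normal mixtures.** The first three derivatives of $w\mapsto\Phi(y/\sqrt w)$ are bounded on $w\ge1/2$, uniformly in $y$. The second derivative at $w=1$ is $-(y^3-3y)\phi(y)/4$. On $0\le w<1/2$, the Taylor remainders about $w=1$ are bounded. Hence, for $Q\ge0$ independent of $\xi$ with $E[Q]=1$,
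$$P(\sqrt Q\xi\le y)-\Phi(y)=O(Var[Q]),\tag{B.3}$$
$$P(\sqrt Q\xi\le y)-\Phi(y)=-\tfrac18Var[Q](y^3-3y)\phi(y)+O(E|Q-1|^3).\tag{B.4}$$

In case 2, $Var[S]=4E[V]$, so (7) follows from (B.2). For $m\ge m_0$ and $Q=V/E[V]$, Lemma A.3 gives $Var[Q]=\nu/\ell^2+O(\Delta/m)$ and $E|Q-1|^3\lesssim\Delta^{3/2}$. Thus (B.4) and (9) prove (8). Since (6) is (10) with $d=0$, it remains to prove Theorem 3.

**Cumulants of $L$.** Let $d\ge1$. The variable $e^{-L}$ is Wilks' lambda, so it is distributed as a product of independent $\mathrm{Beta}((m_1+j)/2,d/2)$ variables, $0\le j<p$. The negative logarithm of a $\mathrm{Beta}(\alpha,\alpha')$ variable is infinitely divisible, with Lévy density $e^{-\alpha y}(1-e^{-\alpha'y})/\{y(1-e^{-y})\}$ on $y>0$. The cumulants of $L$ are therefore
$$\kappa_k=2^k\int_0^\infty\frac{w^{k-1}e^{-m_1w}(1-e^{-dw})(1-e^{-pw})}{(1-e^{-w})(1-e^{-2w})}\,dw.$$
The reciprocal of the denominator is of order $w^{-2}+1$. So $\kappa_k\asymp I_k+I_{k+2}$ for $k=2,3,4$, where
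$$I_k=\int_0^\infty w^{k-3}e^{-m_1w}(1-e^{-dw})(1-e^{-pw})\,dw.$$
Frullani's integral gives $I_2=-\log(1-\eta)$. For $3\le k\le6$, rescale $w$ by $m_1$ and use
$$\min(1,w)\le\frac{1-e^{-zw}}{1-e^{-z}}\le\max(1,w),\qquad 1-e^{-z}\asymp\frac z{1+z}.$$
This gives $I_k\asymp\eta m_1^{2-k}$. Hence
$$\kappa_2\asymp-\log(1-\eta),\qquad\kappa_3\asymp\eta/m_1,\qquad\kappa_4\asymp\eta/m_1^2.\tag{B.5}$$
These relations are trivial for $d=0$. We also note that
$$v\ge\eta\ge(2m_1)^{-2}\qquad(d\ge1).\tag{B.6}$$

Let $L'$ be the sum of $L$ and an independent normal variable, possibly constant, and put $\gamma=\kappa_3/Var[L']^{3/2}$. By the Lévy–Khintchine formula, the standardized log-characteristic function of $L'$ differs from $-t^2/2$ by at most $\gamma|t|^3/6$. For $|t|\le1/\gamma$, the characteristic function is thus within $\gamma|t|^3e^{-t^2/3}/6$ of $e^{-t^2/2}$. Esseen's smoothing inequality gives
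$$\mathcal K(L')\lesssim\kappa_3/Var[L']^{3/2}.\tag{B.7}$$

**Upper bound.** If $d=0$ and the parameters are exceptional, then $\Delta_d\asymp1$ and there is nothing to prove. In all other cases, put $\sigma^2=Var[S]=\kappa_2+4E[V]$, $\gamma_3=\kappa_3/\sigma^3$ and $\gamma_4=Var[V]/\sigma^4$. Then
$$\sigma^2\asymp v,\qquad\gamma_3+\gamma_4\asymp\Delta_d,\qquad E|V-E[V]|^3/\sigma^6\lesssim\Delta_d^{3/2}.\tag{B.8}$$
For nonexceptional parameters, this follows from (B.1) and (B.5). For exceptional parameters with $d\ge1$, it follows from $\eta\asymp1$, $v\gtrsim1$, $\Delta_d\asymp v^{-3/2}$ and the bounded moments of $V$.

If $\kappa_2\ge\sigma^2/2$, replace $L$ by a moment-matched normal variable using (B.7), and then apply (B.3) with $Q=(\kappa_2+4V)/\sigma^2$. Otherwise, replace $T$ by a moment-matched normal variable using (B.3), and then apply (B.7). Convolution does not increase the Kolmogorov distance, so in both cases $\mathcal K(S)\lesssim\gamma_3+\gamma_4\lesssim\Delta_d$.

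**Lower bound.** Suppose that $\mathcal K_*(S)/\Delta_d\to0$ along a sequence. By (9) and (B.6), $\Delta_d\le4$, so we may assume that $\Delta_d$ converges.

*First suppose that $\Delta_d\to0$.* Then (B.8) eventually applies. For terms with $d\ge1$, (B.6) gives $\Delta_d\ge(m_1\sqrt v)^{-3}/4$, and so $\kappa_4/\sigma^4\asymp\gamma_3/(m_1\sqrt v)=o(\Delta_d)$. Let $\chi$ be the characteristic function of $S_0=(S-E[S])/\sigma$. Expand its $L$ factor by the Lévy–Khintchine formula. Expand its other factor, $E[e^{-2t^2V/\sigma^2}]$, about $E[V]$. Locally uniformly in $t$, we obtain
$$\chi(t)=e^{-t^2/2}\{1+\gamma_3(it)^3/6+2\gamma_4t^4+o(\Delta_d)\}.$$

Choose laws $N(a,w)$ at Kolmogorov distance $o(\Delta_d)$ from $S_0$. Then $a\to0$ and $w\to1$. Put $\epsilon=\Delta_d+|a|+|w-1|$. Along a subsequence, $\{\chi(t)-e^{iat-wt^2/2}\}/\epsilon$ converges locally uniformly to $e^{-t^2/2}$ times a polynomial. This polynomial is the limit of
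$$\{-iat+(w-1)t^2/2+\gamma_3(it)^3/6+2\gamma_4t^4\}/\epsilon,$$
and it is nonzero by (B.8).

On the other hand, let $g$ be smooth with compact support, and let $\hat g$ be its Fourier transform. Integration by parts gives
$$\Big|\int\{\chi(t)-e^{iat-wt^2/2}\}g(t)\,dt\Big|\le\|\hat g'\|_1\,o(\Delta_d)=o(\epsilon).$$
So the polynomial vanishes, a contradiction.

*Next suppose that $\Delta_d$ has a positive limit.* By (B.5) and (B.6), $(L-E[L])/\sqrt v$ has bounded fourth moments. Also, $V/v$ is tight. Pass to a subsequence on which they converge in law to $L_\infty$ and $V_\infty$.

Since $\mathcal K_*(S)\to0$, the independent sum $L_\infty+2\sqrt{V_\infty}\xi$ is a weak limit of normal laws, so it is normal or constant. By Cramér's decomposition theorem, the same is true of each summand. Uniqueness of Laplace transforms then makes $V_\infty$ constant.

Moreover, $E[L_\infty^3]=0$, so $\eta/(m_1v^{3/2})\to0$. Thus $b/v^2=\Delta\ell^2/v^2$ stays away from zero. By (9), $m$ and $\tau$ are bounded, and $v/\tau$ stays away from zero and infinity. A further subsequence of $V/\tau$ therefore converges to a constant, contrary to Lemma A.2.

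Hence $\mathcal K_*(S)\gtrsim\Delta_d$. Since $\mathcal K_*\le\mathcal K$, (10) follows. ∎

### C. Proof of Corollary 1

The tightness of $V/\ell$ gives $T=O_p(\sqrt\ell)$. No subsequence of $V/\ell$ tends to zero in probability. For exceptional parameters, this follows from Lemma A.2. For the others, $V/\ell$ has mean of order one and bounded fourth moments. Hence $T=o_p(1)$ if and only if $\ell\to0$, which proves part 1.

By (9), $\Delta\to0$ if and only if $m+\tau\to\infty$. Together with (6), this proves the equivalence in part 2. When $m+\tau\to\infty$, (B.1) gives $|E[V]/\ell-1|\lesssim\sqrt\Delta\to0$, so $Var[S]/(4\ell)\to1$. ∎

### D. Proof of Lemma A.2

Let $\xi_1,\dots,\xi_p$ be independent standard normal variables. Put $\zeta=\sum_j\theta_j\xi_j^2$ and $g_\gamma=E[\zeta^\gamma]$, where $\gamma$ is $1/4$ or a positive integer. By the Minkowski and Hölder inequalities, $g_\gamma/\tau^\gamma$ lies between positive constants depending only on $\gamma$. By homogeneity, $0\le\theta_1\partial_1g_\gamma\le\gamma g_\gamma$. We claim that $g_\gamma\in\mathcal C$ and
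$$\mathcal Ag_\gamma=\{2\gamma-m-(2\gamma-1)\theta_1\}\partial_1g_\gamma-\gamma g_\gamma.\tag{D.1}$$

To see this, put $P=E[e^{-z\zeta/2}]=\prod_j(1+z\theta_j)^{-1/2}$ and $Q=P/(1+z\theta_1)$. Substitution in (A.2) gives
$$\frac{\mathcal AP}Q=\frac{3sz^2}{2(1+z\theta_1)}+\frac{(\mu+2\theta_1)z}2+\frac{z(1+z)}2\sum_{j\ge2}\frac{\theta_j}{1+z\theta_j}=-z(1+z)\frac{\partial_zQ}Q+\frac{(\mu-\theta_1)z}2.$$
Since $zQ=-2\partial_1P$ and $Q=P+2\theta_1\partial_1P$, this is
$$\mathcal AP=\{2(1-\theta_1)z\partial_z-m+\theta_1\}\partial_1P-z\partial_zP.$$
For integer $\gamma$, the coefficient of $z^\gamma$ gives (D.1). For $\gamma=1/4$, $g_\gamma$ is a constant multiple of $\int_0^\infty(1-P)z^{-\gamma-1}dz$. Locally on each face, $1-P$ and its $\theta$-derivatives are bounded by multiples of $\min(z,1)$. We may therefore differentiate under the integral and integrate by parts. This replaces $z\partial_z$ by $\gamma$ and gives (D.1).

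**Moments and tightness.** Write $g=g_{1/4}$. Jensen's inequality with weight $\xi_1^2$ gives
$$\partial_1g=\tfrac14E[\xi_1^2\zeta^{-3/4}]\ge\tfrac14(3\tau)^{-3/4}.$$
The brace in (D.1) is at most $-(1-\theta_1)/2$, and $1-\theta_1+\tau\ge\max(1,\tau)$. Therefore
$$-\mathcal Ag\gtrsim\tau^{-3/4}(1-\theta_1+\tau)\gtrsim\tau^{-3/4}+\tau^{1/4}.\tag{D.2}$$
In particular, $-\mathcal Ag>\epsilon(1+g)$ for an absolute $\epsilon>0$. By (A.7), Lemma A.1 and induction, $M_k\le k!\,\epsilon^{-k}(1+g)$. This is the moment bound.

For $u>0$, we have $(u-\mathcal A)(1-\psi)=u$, whereas (D.2) gives
$$(u-\mathcal A)(u^{1/4}g)\gtrsim u\{(u\tau)^{1/4}+(u\tau)^{-3/4}\}\ge u.$$
Lemma A.1 yields $1-E[e^{-uV}]\lesssim(u\tau)^{1/4}$, so $V/\tau$ is tight.

**Nondegeneracy.** Fix $u>0$. Put $\pi_j(w)=1-e^{-w}\sum_{l<j}w^l/l!$ and $R_j=E[\pi_j(uV)]$. Then $R_0=1$. For $j\ge1$, we have $R_j(0)=0$, and (A.6) gives $(u-\mathcal A)R_j=uR_{j-1}$.

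Let $H=c_mu^mg_me^{-u\tau}$, where $c_m>0$ depends only on $m$ and is so small that $H\le1$. By (D.1), $\mathcal Ag_m\ge-2m^2g_m$. Since $\mu\ge-1$, we also have $\mathcal Ae^{-u\tau}\ge-ue^{-u\tau}$. The cross term in the product rule is at least $-4muH$. Hence
$$(u-\mathcal A)H\le\Lambda uH,\qquad\Lambda=4m+2+2m^2/u.$$
Lemma A.1 and induction give $R_j\ge\Lambda^{-j}H$. At a given point, choose $u=1/\tau$ to obtain
$$E[\pi_j(V/\tau)]\ge c_m'(4m+2+2m^2\tau)^{-j}\qquad(j\ge1),$$
where $c_m'>0$ depends only on $m$.

If $m$ and $\tau$ were bounded and $V/\tau$ converged to a constant $w$, we would have $\pi_j(w)\ge cC^{-j}$ for all $j$, with $c,C>0$. This contradicts $\pi_j(w)\le w^j/j!$. ∎

### E. Proof of Lemma A.3

**Step 1. Approximate solutions for large $m$.** Assume that $\mu\ge1$, and define
$$J=\tau^2+\mu\tau_2,\qquad\beta=\frac J{\mu^2x^2}\asymp b,\qquad f=\log\frac x\mu-\frac{\mu\beta}2.$$
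Note that $J\le\tau x$.

Let $h=\sum_jk(\theta_j)$ for a fixed polynomial $k$, and put $w(t)=(1-t)k'(t)$. Adding the term $j=1$ to the sum in (A.2) gives
$$\mathcal Ah=-\mu k'(\theta_1)+\sum_{j\ge1}\theta_j\frac{w(\theta_1)-w(\theta_j)}{\theta_1-\theta_j}+O(\theta_1).$$
With $\alpha_1=\tau-\tau_2$ and $\alpha_2=\tau_2/2-\tau_3/3$, we obtain
$$\begin{aligned}\mathcal A\tau_2&=-2\theta_1x+2\alpha_1+O(\theta_1),\\ \mathcal A\alpha_1&=-(1-2\theta_1)x-2\alpha_1+O(\theta_1),\\ \mathcal A\alpha_2&=-sx+(\tfrac12-\theta_1)\alpha_1+\tfrac12\tau-3\alpha_2+O(\theta_1).\end{aligned}\tag{E.1}$$
It follows that $\mathcal AJ=-2\mu\theta_1x-2J-2\tau\theta_1+O(\mu\theta_1)$. By (A.3),
$$x^2\mathcal A(J/x^2)=\mathcal AJ+\frac{2J(x+\theta_1)}x+\frac{12sJ}{x^2}-\frac{16s(\tau+\mu\theta_1)}x=-2\mu\theta_1x+O(\mu\theta_1),$$
where we used $|J/x-\tau|=\mu\alpha_1/x\le\mu$.

Also, $\partial_1\beta=2(\tau+\mu\theta_1)/(\mu^2x^2)-2\beta/x$ and $(\tau+\mu\theta_1)^2\le2\mu J$. Thus
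$$\mathcal A\beta=-\frac{2\theta_1}{\mu x}+O\Big(\frac{\theta_1}{\mu x^2}\Big),\qquad|\partial_1\beta|\lesssim\frac1{\mu^2x},\qquad(\partial_1\beta)^2\lesssim\frac\beta{\mu x^2}.\tag{E.2}$$
Since $\mathcal A\log x=-1-\theta_1/x-2s/x^2$, we get
$$\mathcal Af=-1+O(\theta_1/x^2),\qquad\partial_1f=x^{-1}\{1+O(1/\mu)\}.\tag{E.3}$$

Next, rewrite (5) as
$$\nu=\frac{4\alpha_2}{x^3}+\frac{\alpha_1^2}{x^4}+\Big(\frac1{3\mu^2}-\frac1{x^2}+\frac{2\mu}{3x^3}\Big).$$
The parenthesis has $x$-derivative $2\tau/x^4$. All first and second derivatives of $\nu$ with respect to $(x,\alpha_1,\alpha_2)$ are $O(x^{-3})$. By (A.3) and (E.1),
$$\mathcal A\nu=\frac{4\mathcal A\alpha_2+12\alpha_2-2\tau}{x^3}+\frac{2\alpha_1\mathcal A\alpha_1+4\alpha_1^2}{x^4}+O\Big(\frac{\theta_1}{x^3}\Big)=-\frac{4s}{x^2}+O\Big(\frac{\theta_1}{x^3}\Big).\tag{E.4}$$
Finally, $\tau_3\le\tau_2\le\tau$ gives $\nu\le2\beta$ and $\beta\le\tau_2/x^3+2\tau^2/(\mu^2x^2)\le6\nu$. So $\nu\asymp b$.

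**Step 2. Comparison for large $m$.** For $a\in\mathbb R$, put
$$D=f-a,\qquad G=3-\frac\mu x\in[2,3],\qquad H=GD^2+50\beta,\qquad\Xi=\frac{\mu D^2}x+\frac{\theta_1}{\mu x}.$$
Both $H$ and $\Xi$ are positive for $\theta\ne0$, and $\theta_1|D|/x\le\Xi/2$. From (E.3) and (E.4),
$$\mathcal B(D^2)=4s/x^2+O(\Xi/x),\qquad\mathcal B(D^2+\nu)=O(\Xi/x).\tag{E.5}$$
We have $\mathcal AG\le-\mu/x$ and $4Gs/x^2\le12\theta_1/(\mu x)$. The cross term in $\mathcal B(GD^2)$ is $O(\theta_1|D|/x^2)$. Together with (E.2), these give
$$\mathcal BH\le-\frac{\mu D^2}x-\frac{88\theta_1}{\mu x}+O(\Xi/x).$$

Furthermore, $\partial_1H=\mu D^2/x^2+2GD\,\partial_1f+50\,\partial_1\beta$. For large $\mu$, the squares of these three terms are at most $HD^2/x^2$, $13H/x^2$ and $O(H/(\mu x^2))$, respectively. Hence $s(\partial_1H)^2\le H\{39\theta_1/(\mu x)+O(\Xi/x)\}$, and
$$\mathcal B(H^2)=2H\,\mathcal BH+4s(\partial_1H)^2\le2H\Big\{-\frac{\mu D^2}x-\frac{10\theta_1}{\mu x}+O(\Xi/x)\Big\}.$$
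So, once $m$ exceeds an absolute constant,
$$\mathcal BH\le-\Xi/2,\qquad\mathcal B(H^2)<0\qquad(\theta\ne0).\tag{E.6}$$

We apply part 2 of Lemma A.1, with $t=0$, to the three functions
$$H^2-E[(V-a)^4],\qquad \frac{CH}\mu\pm\{D^2+\nu-E[(V-a)^2]\},$$
where $C$ is a large absolute constant. By (A.7), (E.5) and (E.6), $\mathcal B$ is strictly negative on each. Each has even degree in $a$ and a positive leading coefficient. Each is nonnegative at $\theta=0$, where $V=f=\beta=\nu=0$. Hence all three are nonnegative everywhere.

Taking $a=f$ in the first function gives $E[(V-f)^4]\le(50\beta)^2$. With $e=E[V]-f$, the other two give
$$|Var[V]+e^2+2eD-\nu|\lesssim(D^2+\beta)/\mu\qquad\text{for all }D\in\mathbb R.$$
Comparing $D=\sqrt\beta$ with $D=-\sqrt\beta$ gives $|e|\lesssim\sqrt\beta/\mu$. Then $D=0$ gives $|Var[V]-\nu|\lesssim\beta/\mu$. This proves (B.2).

Each of $\mu\beta$, $\sqrt\beta/\mu$ and $|\log(x/\mu)-\ell|$ is $O(\tau/\{m(m+\tau)\})$, and hence $O(\ell/m)$. Thus (B.1) holds for $m\ge m_0$ if $m_0$ is large enough. We now fix $m_0$.

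**Step 3. Bounded $m$ and large $\tau$.** Let $m<m_0$, so that $b\asymp1$ for $\tau\ge1$. For $x\ge1$, redefine $D=\log x-a$ and $G=2-x^{-1/2}$. Then $\mathcal BD=O(1/x)$, $\partial_1D=1/x$ and $\mathcal AG\le-x^{-1/2}/2$. Therefore
$$\mathcal B\{G(D^4+1)\}\le(D^4+1)\{-x^{-1/2}/2+O(1/x)\}<0\qquad(x\ge x_0),$$
for an absolute constant $x_0>m_0$.

By Lemma A.2, there is an absolute $C\ge2$ such that $E[(V-a)^4]\le CG(D^4+1)$ on $\{x=x_0\}$. Part 2 of Lemma A.1 extends this inequality to $\{x\ge x_0\}$. Taking $a=\log x$ gives $E[(V-\log x)^4]\lesssim1$. Since $\log x=\ell+O(1)$, a large enough $t_0$ yields all of (B.1) except the lower bound on the variance.

For that bound, Lemma A.2 shows that $Var[V]\ge c>0$ on $\{\tau=1\}$, uniformly in $p$ and in $m<m_0$. Indeed, otherwise tightness would give a sequence converging to a constant. By (A.3) and (A.7), for every $\epsilon>0$,
$$\mathcal A(M_2-M_1^2+\epsilon M_1)=-4s(\partial_1M_1)^2-\epsilon<0.$$
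By Lemma A.1, the minimum of $M_2-M_1^2+\epsilon M_1$ over $\{\tau\ge1\}$ is attained on $\{\tau=1\}$. Letting $\epsilon\to0$ gives $Var[V]\ge c$ whenever $\tau\ge1$. This completes the proof of (B.1). ∎
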